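# Steering Mirror Descent Agents without Observing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator who steers learning agents under model uncertainty is usually assumed to observe their policies and adapt its payments. We determine when this is necessary. We consider finite-horizon Markov games with at least two agents who run policy mirror descent with step size of order $\alpha$. Their regularizers, learning rates and initial policies are unknown, but lie in a known regular class. A steering strategy is *blind* if all its steering rewards are fixed in advance.

When the updates carry Gaussian noise, a target policy can be reached blindly with vanishing error as $\alpha\to0$ if and only if, at every stage and state, some agent has an action that the target never plays. Then $O(1/\alpha)$ steps suffice for any fixed accuracy, and otherwise no horizon suffices. Without noise every target can be reached, but one fully mixed state raises the horizon to $\Theta(1/\alpha^2)$.

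We also find the optimal dependence on the accuracy $\varepsilon$ in noiseless normal-form games, for classes of light-tailed regularizers that include natural policy gradient. If the target has $D$ degrees of freedom and $k$ unused actions, with $D\ge k\ge1$, the blind horizon is $\varepsilon^{-D/k+o(1)}/\alpha$ for $\alpha\le\varepsilon^{D/k}$. Knowing the learning dynamics does not improve this exponent.

## 1 Introduction

Agents who learn in a game often settle on outcomes that a system designer dislikes. A mediator can correct this by adding nonnegative *steering rewards* to the game. Huang et al. (2025) study this problem for Markovian agents whose learning dynamics are unknown and who cannot be reset. Their central design choice is a *history-dependent* strategy: the mediator watches the agents' policies, infers how they learn, and adjusts its rewards.

Watching policies is a strong requirement. Mixed strategies are usually private, and subsidy schedules often have to be announced in advance. For pure targets this is no obstacle, since one can make the desired actions dominant.

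Mixed targets look different. Consider two natural policy gradient agents in a Stag Hunt game, and suppose the first should hunt with probability $1/2$. A subsidy for hunting shifts its log-odds by an unknown amount from an unknown starting point. A mediator who cannot look does not know when to stop. This leads to the question of this paper:

<p align="center"><i>Which policies can be reached under model uncertainty by steering rewards fixed in advance,<br>and how long does it take?</i></p>

In the example, the answer depends on what is asked of the *second* agent. If it should always hunt, no observation is needed. If it should also mix and the updates are noisy, observation is indispensable. Our contributions are as follows.

- **Conceptual Contributions:** In Sec. 3 we formulate blind steering. Steering rewards may depend on joint actions, so the mediator can make one agent measure another and then correct it. The measurements have to be stored somewhere, and an action that the target never plays provides the room.

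- **Theoretical Contributions:** In Sec. 4 we characterize the targets that noisy mirror descent agents with small steps can reach blindly. One unused action at each stage and state is necessary and sufficient (Thm. 4.1). Without noise, the same condition separates horizons $O(1/\alpha)$ and $\Theta(1/\alpha^2)$ (Thm. 4.2). The lower bounds use uncertainty about the initial policy, which may be arbitrarily small.

- **Algorithmic Contributions:** In Sec. 5 we give a randomized blind strategy for noiseless normal-form games with light-tailed regularizers. Its horizon is $\varepsilon^{-\max\{1,D/k\}-o(1)}/\alpha$. For $D\ge k$ and small $\alpha$, this matches a lower bound that holds even when the agents are known to run natural policy gradient (Thm. 5.1).

### 1.1 Closely Related Works

**Steering Learning Dynamics.** The existence theorem of Huang et al. (2025) for mirror descent uses the current policy at every step. Their guarantee for unknown dynamics assumes a finite, identifiable model class. Canyakmaz et al. (2024) also identify the dynamics from observations. Our classes may be infinite and nonparametric, and our mediator identifies nothing.

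Zhang et al. (2023), building on Monderer and Tennenholtz (2004), steer no-regret learners to pure equilibria. They show that mixed equilibria can require advice when payments are sublinear. Later work treats unknown utilities and incomplete information, using signals or recommendations (Zhang et al., 2025; Yorulmaz and Başar, 2026). Zhang, Du and Dong (2026) give controllability conditions for regularized learners, with a controller who knows the learning rule and the initial state. To our knowledge, no earlier work characterizes the targets reachable without observation.

**Volume Arguments.** Continuous-time regularized learning preserves volume in the space of scores, and only strict equilibria of a fixed game are asymptotically stable (Flokas et al., 2020). In discrete time, volume changes at second order in the step size (Cheung and Piliouras, 2020). Our lower bounds start from these facts. Our upper bounds show that, with time-varying rewards, volume is the only obstruction.

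**Ideas from Other Fields.** Driving a family of systems with one input is the subject of ensemble control (Li and Khaneja, 2009). Touchette and Lloyd (2000) compare open and closed loops through entropy. That discarded information has to go somewhere is the principle of Landauer (1961), and moving it to designated registers is the idea of algorithmic cooling (Schulman and Vazirani, 1999). Sec. 5 uses the uncomputation technique of Bennett (1973). The upper bound in Thm. 4.2 adapts the sign-alternating steps of Shugart and Altschuler (2025).

## 2 Preliminary

**Finite Horizon Markov Game.** The game has $N\ge2$ agents, horizon $H$, a finite state space $\mathcal S$, finite action sets with $|\mathcal A^n|\ge2$, and rewards $r^n_h(s,\boldsymbol a)\in[0,1]$. We call a pair $(h,s)$ a *site*. A normal-form game has a single site.

For a Markov policy $\boldsymbol\pi$, let $Q^{n,\boldsymbol\pi}_{h|\boldsymbol r}(s,a)$ be the expected return of agent $n$ from $(h,s)$ when it plays $a\in\mathcal A^n$ there and all other choices follow $\boldsymbol\pi$. Unmarked norms are Euclidean.

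**Policy Mirror Descent (PMD).** A regularizer $\phi$ on a simplex defines the choice map
$$\chi_\phi(\theta):=\arg\max_{p}\ \langle\theta,p\rangle-\phi(p).$$
Each agent keeps a vector of scores at each site. Given steering rewards $u^n_{t,h}(s,\boldsymbol a)\in[0,U_{\max}]$, the agents follow
$$\pi^n_{t,h}(\cdot|s)=\chi_{\phi^n}\big(\theta^n_{t,h}(s,\cdot)\big),\qquad 
\theta^n_{t+1,h}(s,\cdot)=\theta^n_{t,h}(s,\cdot)+\alpha\Big(Q^{n,\boldsymbol\pi_t}_{h|\boldsymbol r+\boldsymbol u_t}(s,\cdot)+\sigma\xi^n_{t,h,s}\Big).$$
The $\xi$'s are independent standard Gaussian vectors, and $\sigma\ge0$.

Adding a constant to a score vector does not change the policy, so we ignore such shifts. For $\sigma=0$ this is the PMD of Huang et al. (2025) with exact advantages. Negative entropy gives natural policy gradient (NPG).

An agent with learning rate $c\alpha$ behaves like one with rate $\alpha$, regularizer $\phi/c$ and rescaled scores. Thus $\alpha$ is only a common scale, and unknown learning rates are part of the unknown regularizers.

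## 3 The Problem Formulation of Blind Steering

Fix a target policy $\boldsymbol\pi^*$, a class $\Phi$ of regularizer profiles, a radius $R>0$ and a cap $U_{\max}>1$. An *instance* consists of a profile $(\phi^n)_n\in\Phi$ and initial scores with entries in $[-R,R]$. The mediator knows $\boldsymbol r,\alpha,\Phi$ and $R$, but not the instance. Our constructions do not use the transition function.

**Definition 3.1 (Blind Strategy).** A steering strategy is *blind* if the whole sequence $\boldsymbol u_1,\dots,\boldsymbol u_T$ is chosen, possibly at random, before the interaction starts.

Each payment still depends on the state and joint action for which it is made. Nothing that happens in one step affects the rewards offered later.

The *steering gap* of a strategy is the supremum of $\mathbb E\|\boldsymbol\pi_{T+1}-\boldsymbol\pi^*\|$ over instances. Its *steering cost*, the total expected payment, is at most $NHU_{\max}T$. We write $T_{\rm blind}(\varepsilon,\alpha)$ for the least $T$ at which some blind strategy achieves $\|\boldsymbol\pi_{T+1}-\boldsymbol\pi^*\|\le\varepsilon$ with probability at least $1/2$ on every instance.

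The following assumptions concern every regularizer $\phi$ appearing in $\Phi$, with a common constant $L\ge1$.

**Assumption A (Regularity).** $\phi$ is $1/L$-strongly convex, takes values in $[0,L]$, and has a modulus of continuity $\omega$ common to the class.

**Assumption B (Smoothness at the Target).** Let $p^*$ be the agent's target at any site, and consider the face of the simplex spanned by its support. The ball of radius $1/L$ around $p^*$ in this face lies in the face's relative interior. On that ball, the restriction of $\phi$ to the face has an $L$-Lipschitz gradient.

**Assumption C (Light Tails).** $\chi_\phi(\theta)(a)\le L\exp\big(-(\theta(b)-\theta(a))/L\big)$ for all $\theta,a,b$.

Up to additive constants, all three hold for entropic and Euclidean regularizers with learning rates in a compact subinterval of $(0,\infty)$. They also hold for the nonparametric class "negative entropy plus a convex function of bounded $C^2$ norm". Tsallis regularizers with exponent in $(0,1)$ satisfy A and B. Assumption C is used only in Sec. 5.

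**Definition 3.2 (Idle Action).** An action $z\in\mathcal A^n$ is *idle* at $(h,s)$ if $\pi^{*,n}_h(z|s)=0$. A site is *fully mixed* if no agent has an idle action there.

Constants $c,C,\alpha_0,\varepsilon_0>0$ may depend on the size of the game, $\boldsymbol\pi^*$, $U_{\max}$, $L$, $\omega$ and $R$. Dependence on $\varepsilon$ is marked by a subscript.

## 4 Existence of Blind Steering Strategies

### 4.1 Existence with Noisy Updates: One Idle Action per Site

**Theorem 4.1.** *Suppose Assumptions A and B hold.*

1. *Suppose every site has an idle action. For all $\varepsilon>0$ and $\alpha\le1$, there is a deterministic blind strategy with horizon and cost at most $C_\varepsilon/\alpha$ and steering gap at most $\varepsilon+C_\varepsilon\sigma\sqrt\alpha$.*
2. *Suppose some site is fully mixed. For all $\alpha\le\alpha_0$, every blind strategy of any horizon has steering gap at least $c\min\{1,\sigma\}$. This holds even if $\Phi$ has one element.*
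3. *For every target and all $\alpha\le\alpha_0$, a strategy that observes the current policy attains the bounds in part 1.*

So for fixed $\sigma>0$ and small steps, observation is necessary exactly when some site is fully mixed. One idle action serves any number of agents, including its owner, whose other actions may have to be mixed in prescribed proportions.

The construction is based on a *probe*. To adjust action $a$ of agent $i$, the mediator first holds $i$ still by making it indifferent. It rewards an action $z$ of another agent $j$ in proportion to $p^*(a)-\mathbb I[a^i=a]$. After enough steps, $j$ mostly plays $z$ if $i$ underplays $a$, and mostly avoids $z$ if $i$ overplays it. The mediator then holds $j$ still and rewards $a$ according to whether $j$ plays $z$. Agent $i$ moves in the right direction, although the mediator never learns which direction that is.

> **Procedure 1: Blind steering at a site where agent $j$ has an idle action $z$**
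>
> 1. Bring agent $j$ to its target by probes that use some other agent.
> 2. Bring every other agent to its target by probes that use only the action $z$ of agent $j$.
> 3. Lower the score of $z$ by at least as much as step 2 could have raised it.

Step 2 leaves a large unknown score on $z$, and step 3 makes it harmless. A fully mixed site has no such coordinate. There, each step can shrink the volume of the possible scores only by a factor $1-O(\alpha^2)$, while noise spreads them at a comparable rate. The proofs are in Appx. B and C.

### 4.2 Existence with Exact Updates: Fully Mixed Sites Are Slow

Without noise, the second-order loss of volume can be exploited.

**Theorem 4.2.** *Suppose Assumptions A and B hold, $\sigma=0$, and some site is fully mixed. For every $\varepsilon\le\varepsilon_0$ and all sufficiently small $\alpha$,*
$$\frac{c\log(1/\varepsilon)}{\alpha^2}\ \le\ T_{\rm blind}(\varepsilon,\alpha)\ \le\ \frac{C_\varepsilon}{\alpha^2}.$$
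*The upper bound is attained by a deterministic strategy. The lower bound holds even if $\Phi$ has one element.*

Together with Thm. 4.1, this shows that exact PMD agents with small steps can be steered to every target without identification or observation.

## 5 Blind Steering with (Nearly) Optimal Horizon

Procedure 1 overwrites each measurement with a much larger one, so its constant $C_\varepsilon$ is very large. We now look for the true dependence on $\varepsilon$. Consider a normal-form game, and let
$$D:=\sum_n\big(|\operatorname{supp}\pi^{*,n}|-1\big),\qquad k:=\text{the total number of idle actions}.$$

**Theorem 5.1.** *Consider a normal-form game with $\sigma=0$, $D\ge1$ and $k\ge1$, and let $\varepsilon\le\varepsilon_0$.*

1. *Under Assumptions A–C, for every $\alpha\le1$ there is a randomized blind strategy with*
$$T\le\alpha^{-1}\,\varepsilon^{-\max\{1,D/k\}}\,e^{C\sqrt{\log(1/\varepsilon)}}$$
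*that achieves $\|\boldsymbol\pi_{T+1}-\boldsymbol\pi^*\|\le\varepsilon$ with probability at least $1-e^{-c\sqrt{\log(1/\varepsilon)}}$ on every instance.*
2. *If $\Phi$ contains a profile in which all agents run NPG, and $\alpha\le\alpha_0$, then*
$$T_{\rm blind}(\varepsilon,\alpha)\ge c\min\{\alpha^{-1}\varepsilon^{-D/k},\ \alpha^{-2}\}.$$

*In particular, under both sets of hypotheses, if $D\ge k$ and $\alpha\le\varepsilon^{D/k}$, then as $\varepsilon\to0$,*
$$T_{\rm blind}(\varepsilon,\alpha)=\varepsilon^{-D/k+o(1)}/\alpha .$$

The lower bound has a simple reading. Confining $D$ coordinates to width $\varepsilon$ at constant volume forces the $k$ idle coordinates to spread over width $\varepsilon^{-D/k}$. Scores move by only $O(\alpha)$ per step.

To match this bound, the mediator must locate the target for an unknown regularizer while wasting almost no volume. We do so by making the agents carry out the following search. Let $x$ denote an agent's scores on the support of its target.

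> **Procedure 2: One round of search, from precision $\lambda\delta$ to precision $\delta$**
>
> 1. Cover a cube of radius $O(\lambda\delta)$ by a grid $v_1,v_2,\dots$ of mesh $\Theta(\delta)$.
> 2. For each $m$, test whether the policy at $x+v_m$ is within about $\delta$ of the target. Record $m$ if it is the first success, and undo the test.
> 3. Add the recorded $v_m$ to $x$, and append $m$ to the digits of an idle score.

The mediator sees neither the tests nor the record. Large scores act as digital registers, because under Assumption C every regularizer responds to a large score difference in the same way. The tests are undone, so only the indices $m$ remain, and they take $(D+o(1))\log_2(1/\varepsilon)$ bits in total. The proof is in Appx. D.

## 6 Conclusion

For mirror descent agents with small steps, the support of the target decides whether the mediator needs to observe them. In the regime of Thm. 5.1 it also fixes the exponent of the blind horizon, and uncertainty about the dynamics costs only a subpolynomial factor.

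Our guarantees concern the terminal policy, and the payments per step do not vanish. The optimal exponent remains open for $D<k$ and for $H>1$. It is also open whether part 2 of Thm. 4.1 holds when the only noise comes from sampling actions.

## A Basic Tools

When the site is fixed, $\theta^n$ and $p^n$ denote the scores and policy of agent $n$ there.

### A.1 Choice Maps

Fix $\phi$ satisfying Assumption A, and let $F(\theta):=\max_p\langle\theta,p\rangle-\phi(p)$. By standard duality for strongly convex functions, $\chi=\nabla F$ is $L$-Lipschitz and
$$\langle\theta-\theta',\chi(\theta)-\chi(\theta')\rangle\ge\|\chi(\theta)-\chi(\theta')\|^2/L.\tag{1}$$
For a target $p^*$, define the *energy*
$$g(\theta):=\phi(p^*)+F(\theta)-\langle\theta,p^*\rangle.$$
This is the Fenchel coupling of Mertikopoulos and Sandholm (2016). It satisfies
$$g(\theta+v)\le g(\theta)+\langle\chi(\theta)-p^*,v\rangle+\tfrac L2\|v\|^2.\tag{2}$$

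**Lemma A.1.**

- (a) $\|\chi(\theta)-p^*\|^2/(2L)\le g(\theta)\le L+2\|\theta\|_\infty$.
- (b) Lowering the score of an idle action does not increase $g$.
- (c) For each $\delta>0$ there is $\gamma>0$, common to the class, such that $\|\chi(\theta)-p^*\|_\infty\le\gamma$ implies $g(\theta)\le\delta$.
- (d) $\max_a\theta(a)-\langle\theta,\chi(\theta)\rangle\le L$. Hence an action whose score exceeds all others by $4L$ has probability at least $3/4$. An action whose score is $4L$ below another has probability at most $1/4$.

*Proof.* Write $p=\chi(\theta)$, so that $g(\theta)=\phi(p^*)-\phi(p)+\langle\theta,p-p^*\rangle$. Part (a) follows from strong convexity and $0\le\phi\le L$. Part (b) holds because $\partial g/\partial\theta(z)=p(z)\ge0$ for idle $z$.

Optimality of $p$ gives $\langle\theta,y-p\rangle\le\phi(y)-\phi(p)\le L$ for every distribution $y$. This proves (d).

For (c), let $\rho\le1/2$ and $\gamma\le\rho\min_{a\in\operatorname{supp}p^*}p^*(a)$. Then $p=(1-\rho)p^*+\rho y$ for a distribution $y$, and $p-p^*=\frac\rho{1-\rho}(y-p)$. Thus $g(\theta)\le\omega(\|p-p^*\|)+2\rho L$. Choose $\rho$ small and then $\gamma$ small. ∎

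In Appx. C and D we fix, for each agent, an *anchor* action in the support $\Sigma$ of its target, and normalize its score to $0$. The remaining scores are its *coordinates*. A coordinate is *mixed* if its action lies in $\Sigma$, and *idle* otherwise.

For a vector $x$ of mixed coordinates, let $q(x)$ maximize $\langle x,p\rangle-\phi(p)$ over distributions supported on $\Sigma$. The map $q$ is $L$-Lipschitz.

**Lemma A.2.** Under Assumptions A and B, there is $x^*$ with $q(x^*)=p^*$ and $\|x^*\|_\infty\le C$ such that
$$\|q(x)-p^*\|\le1/L\quad\Longrightarrow\quad\|x-x^*\|_\infty\le2L\|q(x)-p^*\|.\tag{3}$$
Suppose also that Assumption C holds. If $\theta$ has mixed coordinates $x$ and all its idle coordinates are at most $-\Lambda<0$, then
$$\|\chi(\theta)-q(x)\|\le Ce^{-\Lambda/(2L)}.\tag{4}$$

*Proof.* On the ball of Assumption B, the first-order condition says that $x(a)$ is the derivative of $\phi$ at $q(x)$ in the direction $e_a-e_{\rm anchor}$. This defines $x^*$ and gives (3). Lemma A.1(d), applied on the face, gives $\|x^*\|_\infty\le L/\min_{a\in\Sigma}p^*(a)$.

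For (4), let $F_\Sigma(x)$ be the maximum that defines $q(x)$. Lower all idle coordinates by $t$ and let $t\to\infty$. By continuity of $\phi$, the value of $F$ decreases to $F_\Sigma(x)$. Its rate of decrease is the total idle probability, which is at most $Ce^{-(\Lambda+t)/L}$. Hence $F(\theta)-F_\Sigma(x)\le Ce^{-\Lambda/L}$. The left side is the energy of $\theta$ for the target $q(x)$, so Lemma A.1(a) gives (4). ∎

### A.2 Moves

In all constructions we take $U_{\max}=3$ and offer $\boldsymbol u_t=2-\boldsymbol r+\boldsymbol w_t$, where $\boldsymbol w_t$ has entries in $[-1,1]$. Up to constants, the agents then learn from the reward $\boldsymbol w_t$.

For $1<U_{\max}<3$, use $\boldsymbol u_t=1-\boldsymbol r+\kappa(1+\boldsymbol w_t)$ with $\kappa=(U_{\max}-1)/2$. This replaces $(\alpha,\sigma)$ by $(\kappa\alpha,\sigma/\kappa)$ and changes only constants.

Let $\sigma=0$ and fix a site. A *move of size $K$* is given by agents $i\ne j$ and vectors $v_a\in[-K,K]^{\mathcal A^j}$, one for each $a\in\mathcal A^i$. Its effect is
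$$\theta^j\leftarrow\theta^j+\sum_ap^i(a)\,v_a .$$
Translations of $\theta^j$ are the case where $v_a$ does not depend on $a$.

To perform a move, spend $t_0=\lceil K/\alpha\rceil$ steps offering $w^j(\boldsymbol a)=v_{a^i}(a^j)/(t_0\alpha)$ at this site, with all other entries of $\boldsymbol w$ zero. Agent $i$ is indifferent, so $p^i$ stays fixed and the effect is exact.

The other sites of the same or a later stage do not change. Each score at an earlier stage changes by at most $\alpha$ per step. For $\alpha\le1$, a list of $J$ moves of total size $S$ takes at most $(S+J)/\alpha$ steps.

## B Missing Proofs for the Upper Bounds in Section 4

**Lemma B.1.** Suppose Assumption A holds. Fix a site, agents $i\ne j$, any action $z\in\mathcal A^j$, and $R',\delta>0$. There is a finite list of moves, independent of $\alpha$ and of the instance, with the following effect on all scores in $[-R',R']$. It changes only $\theta^i$ and $\theta^j(z)$, and it leaves agent $i$ with energy at most $\delta$.

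*Proof.* Let $A=|\mathcal A^i|$. Take $\gamma\le\min\{1,\delta\}$ from Lemma A.1(c) for the level $\delta/2$, and set
$$\eta=\frac{\gamma}{8AL},\qquad\gamma'=\frac{\gamma}{16A}.$$
A *probe* of $a\in\mathcal A^i$ consists of two moves. Write $y=p^*(a)-p^i(a)$.

1. Add $Ky$ to $\theta^j(z)$. Here $K=(2R''+4L)/\gamma'$, and $R''$ is $R'$ plus the sizes of all earlier moves.
2. Add $\eta(2p^j(z)-1)$ to $\theta^i(a)$.

If $|y|\ge\gamma'$, Lemma A.1(d) shows that after the first move $2p^j(z)-1$ has the sign of $y$ and modulus at least $1/2$. Note that $L\eta^2/2=\eta\gamma'$. By (2), the probe changes the energy of $i$ by at most $-\eta|y|/2+\eta\gamma'$ if $|y|\ge\gamma'$, and by at most $2\eta\gamma'$ in all cases.

A *pass* probes every action once. It raises the energy by at most $2A\eta\gamma'=\eta\gamma/8\le\delta/2$.

Suppose a pass starts with energy above $\delta/2$. Then some action has $|y|>\gamma$. When this action is probed, it still has $|y|\ge\gamma-LA\eta\ge\gamma/2$. So the pass lowers the energy by at least $\eta\gamma/4-\eta\gamma/8=\eta\gamma/8$.

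Within $\lceil8(L+2R')/(\eta\gamma)\rceil$ passes the energy therefore falls to $\delta/2$ or below. At the end of every later pass it is at most $\delta$. ∎

**Proof of Thm. 4.1, part 1.** First let $\sigma=0$. Consider a site where agent $j$ has an idle action $z$, and where a bound on the scores is known.

Apply Lemma B.1 to agent $j$, using an action of another agent. Then apply it to each $i\ne j$, using the action $z$. Before each application, increase $R'$ by the sizes of the preceding moves. Finally lower $\theta^j(z)$ by the total size of all these moves.

Every agent $i\ne j$ now has energy at most $\delta$. The scores of $j$ equal their values after its own tuning, except that $\theta^j(z)$ may be smaller. By Lemma A.1(b), its energy is also at most $\delta$.

Treat the sites one at a time, in decreasing order of $h$. A treated site never changes again. If the sites treated so far took $C'/\alpha$ steps, the scores at untreated sites are bounded by $R+C'$, which does not depend on $\alpha$. By induction, $T\le C_\varepsilon/\alpha$. With $\delta=\varepsilon^2/(2LNH|\mathcal S|)$, Lemma A.1(a) gives $\|\boldsymbol\pi_{T+1}-\boldsymbol\pi^*\|\le\varepsilon$.

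Now run the same rewards with $\sigma>0$. Let $e_t$ be the distance between the noisy and noiseless scores, over all sites. The $Q$-values are $C$-Lipschitz in the scores, so
$$e_{t+1}\le C\alpha\sum_{t'\le t}e_{t'}+\alpha\sigma\Big\|\sum_{t'\le t}\xi_{t'}\Big\|.$$
The discrete Grönwall inequality and Doob's maximal inequality give
$$\mathbb E\,e_{T+1}\le Ce^{C\alpha T}\alpha\sigma\sqrt T\le C_\varepsilon\sigma\sqrt\alpha .$$
The choice maps are Lipschitz, which proves the claim. ∎

The last step applies equally to any martingale difference noise with bounded second moments.

**Proof of Thm. 4.1, part 3.** At each site let $y=p^{*,n}-p^n$, and offer $w^n(\boldsymbol a)=(y(a^n)-\langle p^n,y\rangle)/2$. These rewards have mean zero under the current policy, so all continuation values vanish.

Without noise, each score vector therefore moves by $-\frac\alpha2\nabla g$, up to a constant shift. For $\alpha\le2/L$, (2) shows that the energy drops by at least $\alpha\|y\|^2/4$. By Lemma A.1(c), it is at most $\delta$ after $C_\delta/\alpha$ steps. The update is Lipschitz in the scores, so noise is handled as in part 1. ∎

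**Proof of the upper bound in Thm. 4.2.** We again treat sites in decreasing order of $h$, and only fully mixed sites need a new argument. Take $\delta$ as above, reduced if necessary so that $\sqrt{2L\delta}\le1/(2L)$. Use Lemma B.1, with an action of agent 1, to bring every other agent to energy at most $\delta$.

Fix $b\in\mathcal A^2$. For $a\in\mathcal A^1$, offer
$$w^1=\mathbb I[a^1=a]\big(\mathbb I[a^2=b]-p^{*,2}(b)\big),\qquad w^2=\mathbb I[a^2=b]\big(\mathbb I[a^1=a]-p^{*,1}(a)\big)$$
for one step, and their negatives for the next step.

Let $y_1=p^1(a)-p^{*,1}(a)$ and $y_2=p^2(b)-p^{*,2}(b)$. The first step adds $\alpha y_2$ to $\theta^1(a)$ and $\alpha y_1$ to $\theta^2(b)$. Choice maps are monotone and $L$-Lipschitz. So this changes $y_1$ by $\alpha h_1y_2$ and $y_2$ by $\alpha h_2y_1$, for some $h_1,h_2\in[0,L]$. The net effect of the two steps is exactly
$$\theta^1(a)\leftarrow\theta^1(a)-\alpha^2h_2y_1,\qquad\theta^2(b)\leftarrow\theta^2(b)-\alpha^2h_1y_2 .$$
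For $\alpha\le1/L$, (2) shows that the energy of agent 2 does not increase, and that the energy of agent 1 drops by at least $\alpha^2h_2y_1^2/2$.

For small $\alpha$, the policy of agent 2 thus stays in the ball of Assumption B. There the score change $\alpha y_1e_b$, projected onto vectors with sum zero, has norm at most $L$ times the policy change. The projection of $e_b$ has squared norm at least $1/2$. By (1), $h_2\ge1/(2L^3)$ whenever $y_1\ne0$.

Cycle through all $a\in\mathcal A^1$. If a cycle starts with agent 1 at energy above $\delta$, some $a$ has $|y_1|>\gamma$, with $\gamma$ from Lemma A.1(c). For small $\alpha$ it still has $|y_1|\ge\gamma/2$ at its turn. The cycle then lowers the energy by at least $\alpha^2\gamma^2/(16L^3)$. Hence $C_\varepsilon/\alpha^2$ steps suffice.

It remains to bound the effect on earlier stages. In a pair of steps, their $Q$-values are $V(\boldsymbol\pi_t)$ and $-V(\boldsymbol\pi_{t+1})$ for one $C$-Lipschitz function $V$. Since $\|\boldsymbol\pi_{t+1}-\boldsymbol\pi_t\|\le C\alpha$, their scores change by at most $C\alpha^2$ per pair. The total change is at most $C_\varepsilon$, so the induction over sites goes through. ∎

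## C Missing Proofs for the Lower Bounds

Fix a regularizer profile, a site and a blind strategy. Let $X_t\in\mathbb R^d$ collect the coordinates of all agents at this site, where $d=\sum_n(|\mathcal A^n|-1)$. Draw $X_1$ uniformly from $[-R,R]^d$, and fix the other initial scores. It suffices to prove each bound on average over $X_1$.

Condition on the mediator's draw and on the noise at later stages. Because the strategy is blind, later stages evolve independently of $X_t$. Thus
$$X_{t+1}=\Psi_t(X_t)+\alpha\sigma(\xi_t+\xi_t'),\qquad\Psi_t=\mathrm{id}+\alpha b_t,$$
for deterministic maps $b_t$. Here $\xi_t$ is standard Gaussian, and $\xi'_t$ is the independent contribution of the anchors.

The block of $b_t$ for agent $n$ is a multilinear function of the *other* agents' policies at this site, with bounded coefficients. So $b_t$ is bounded and $C_0$-Lipschitz, and its block for $n$ does not depend on the coordinates of $n$.

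**Lemma C.1.** If $\alpha C_0\le1/2$, then $\Psi_t$ is a bi-Lipschitz bijection and $|\det\nabla\Psi_t|\ge e^{-dC_0^2\alpha^2}$ almost everywhere.

*Proof.* The first claim holds because $\alpha b_t$ is a contraction. Where $\nabla b_t$ exists, it has zero diagonal. Its eigenvalues $\mu_1,\dots,\mu_d$ therefore sum to zero, and they have modulus at most $C_0$. Sum the inequality $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$, valid for $|\zeta|\le1/2$, over $\zeta=\alpha\mu_l$. ∎

At a fully mixed site and for $\varepsilon\le1/L$, (3) shows that accuracy $\varepsilon$ confines $X_{T+1}$ to a fixed cube of volume $(4L\varepsilon)^d$.

**Proof of Thm. 4.1, part 2.** We use the inequality of Nash (1958): there is $c_d>0$ such that every probability density $\rho\in H^1(\mathbb R^d)$ satisfies
$$\int\|\nabla\rho\|^2\ge c_d\Big(\int\rho^2\Big)^{1+2/d}.$$
Define $Y(\rho)=(\int\rho^2)^{-2/d}$, and let $Y_t$ be its value at the density of $X_t$. Then $Y_1=4R^2$. One step consists of three operations.

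- By Lemma C.1 and a change of variables, pushing forward by $\Psi_t$ multiplies $Y$ by at least $e^{-2C_0^2\alpha^2}$.
- For $\rho_v=\rho*\mathcal N(0,vI)$, we have $\frac{\mathrm d}{\mathrm dv}\int\rho_v^2=-\int\|\nabla\rho_v\|^2$. Nash's inequality gives $\frac{\mathrm d}{\mathrm dv}Y(\rho_v)\ge2c_d/d$.
- Adding the independent vector $\alpha\sigma\xi_t'$ does not increase $\int\rho^2$.

Therefore
$$Y_{t+1}\ge(1-2C_0^2\alpha^2)\,Y_t+\frac{2c_d}{d}\alpha^2\sigma^2 .$$
By induction, $Y_t\ge Y_{\min}:=\min\{4R^2,\ c_d\sigma^2/(dC_0^2)\}$ for all $t$.

By Cauchy–Schwarz, the probability of accuracy $\varepsilon$ is at most $(4L\varepsilon/\sqrt{Y_{\min}})^{d/2}$. This is at most $1/2$ for $\varepsilon=\min\{1/L,\sqrt{Y_{\min}}/(16L)\}$. The steering gap is thus at least $\varepsilon/2\ge c\min\{1,\sigma\}$. ∎

For $\sigma=0$, Lemma C.1 bounds the density of $X_{T+1}$ by
$$(2R)^{-d}\exp(dC_0^2\alpha^2T).\tag{5}$$

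**Proof of the lower bound in Thm. 4.2.** Success with probability $1/2$ requires $(2L\varepsilon/R)^d\exp(dC_0^2\alpha^2T)\ge1/2$. Take logarithms. ∎

**Proof of Thm. 5.1, part 2.** Here $d=D+k$. Under NPG, a mixed coordinate is a fixed multiple of the log-ratio of two probabilities in the support. Accuracy $\varepsilon\le\varepsilon_0$ therefore confines each of the $D$ mixed coordinates to an interval of length $C\varepsilon$.

Each of the $k$ idle coordinates has modulus at most $R+C\alpha T$. By (5), success with probability $1/2$ requires
$$C\varepsilon^D(1+\alpha T)^k\exp(dC_0^2\alpha^2T)\ge1 .$$
Either $T\ge\alpha^{-2}$, or the exponential is bounded and $1+\alpha T\ge c\varepsilon^{-D/k}$. ∎

## D Missing Proof for the Upper Bound in Section 5

We achieve accuracy $C\varepsilon$, which suffices after rescaling $\varepsilon$. Throughout, $\varepsilon$ is small. Set
$$\ell=\log(1/\varepsilon),\qquad n_0=k\lceil\sqrt\ell\,\rceil,\qquad\lambda=\varepsilon^{-1/n_0},\qquad\delta_\nu=\lambda^{-\nu},\qquad\Lambda=(4D+12)L\ell .$$
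Then $\lambda=e^{\Theta(\sqrt\ell)}$ and $\delta_{n_0}=\varepsilon$. We call a quantity *moderate* if it is at most $e^{C\sqrt\ell}$.

We first describe an ideal search, and then implement it by a fixed list of moves.

### D.1 The Ideal Search

Treat the agents with mixed coordinates one at a time. Let agent $i$ have target support $\Sigma$ and mixed coordinates $x\in\mathbb R^{D_i}$. It goes through rounds $\nu=1,\dots,n_0$. Before round $\nu$ we maintain
$$\|x-x^*\|_\infty\le C_1\delta_{\nu-1}.$$
Choose $C_1\ge4L\sqrt{|\Sigma|}$ large enough that this holds for $\nu=1$.

Let $v_1,\dots,v_{\bar m}$ be a grid of mesh at most $\delta_\nu/(L\sqrt{D_i})$ covering the cube of radius $C_1\delta_{\nu-1}$. We can take $\bar m+1\le(C_2\lambda)^{D_i}$.

Draw a fresh threshold $\tau$ uniformly from $[\delta_\nu,2\delta_\nu]$. The *test values* of index $m$ are the $2|\Sigma|$ numbers
$$\tau\pm\big(q(x+v_m)(a)-p^*(a)\big),\qquad a\in\Sigma.$$
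They have modulus at most $C\lambda\delta_\nu$. Index $m$ *passes* if all its test values are positive.

The grid point nearest to $x^*-x$ passes, because $q$ is $L$-Lipschitz. The round replaces $x$ by $x+v_m$ for the first passing $m$. Then $\|q(x)-p^*\|\le2\sqrt{|\Sigma|}\,\delta_\nu$, and (3) restores the invariant.

Call a round *clear* if all test values of all indices have modulus at least $\delta_\nu\lambda^{-D-1}$. There are $O(\lambda^D)$ test values, and $\tau$ is independent of the value of $x$ at the start of the round. So a round is unclear with probability $O(1/\lambda)$.

All rounds are therefore clear with probability $1-O(n_0/\lambda)\ge1-e^{-c\sqrt\ell}$. We work on this event from now on. The thresholds are the mediator's only randomness, and they are drawn in advance.

### D.2 Gates

**Lemma D.1.** Let $B\ge\Lambda$, let $a$ be a coordinate of an agent $n$, and let $n'\ne n$. Let $f$ be a step function from $\mathbb R$ to the coordinate vectors of $n'$. Assume that it has $J\ge1$ jumps, all in $[-B,B]$, and that $\|f\|_\infty\le V$.

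There is a list of $O(J)$ moves, of total size $O(B+JV)$, with the following property. Suppose all coordinates of $n$ lie in $[-B,B]$, and $\theta^n(a)$ is at distance at least $\Lambda$ from every jump. Then the list adds $f(\theta^n(a))$ to $\theta^{n'}$ with error at most $CJVe^{-\Lambda/L}$, and it has no other net effect.

*Proof.* Lower the other coordinates of $n$ by $2B$. Visit the jump locations $t_1<\dots<t_J$ in order. At $t_l$, translate coordinate $a$ so that it equals its original value minus $t_l$. By Assumption C, $p^n(a)$ is now within $Ce^{-\Lambda/L}$ of the indicator that the original value exceeds $t_l$. Add $p^n(a)$ times the jump of $f$ at $t_l$ to $\theta^{n'}$.

Finally add $f(-\infty)$ to $\theta^{n'}$, and undo the translations of agent $n$. Since the jumps are visited in order, these translations have total size $O(B)$. ∎

We call this list a *gate* that *reads* coordinate $a$. In Appx. D.3 and D.4 we ignore the errors of gates and the error in (4). They are bounded in Appx. D.5.

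### D.3 Storing Integers in Scores

Write each coordinate as
$$\zeta+M\cdot(\text{a nonnegative integer}),\qquad M=C'\Lambda\lambda^{D+2},$$
with $C'$ large. We call $\zeta$ the *small part*.

For a mixed coordinate, the small part is its value in the ideal search, including the trial shift $v_m$ when one is applied. For an idle coordinate, it is its initial value. So $|\zeta|\le C_3$, except during the test operation below, where $|\zeta|\le M/4$. A gate with jumps in $M(\mathbb Z+\frac12)$ can therefore read any function of the integer part.

**Archives.** The integer part of an idle coordinate holds its *archive*, which is initially $0$. The index chosen in round $\nu$ will be stored in idle coordinate number $\nu\bmod k$.

Suppose an archive is known to be below $Z'$, where initially $Z'=1$. Storing $m$ adds $Z'm$ to it and replaces $Z'$ by $Z'(\bar m+1)$. Each archive receives $n_0/k$ indices from each agent that is treated. All archives thus stay below
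$$Z:=\Big\lceil(C_2\lambda)^{Dn_0/k}\Big\rceil\le\varepsilon^{-D/k}\cdot(\text{moderate}).\tag{6}$$
Mixed coordinates have archive $0$.

**Workspace.** While agent $i$ is treated, we single out two coordinates. The *bus* is a mixed coordinate of $i$, and its integer part is $0$ between operations. The *port* is any coordinate of another agent $j$. The integer part of the port is
$$\text{archive}+Z\beta,\qquad\beta=\text{counter}+(2|\Sigma|+1)\cdot\text{record}.$$
The counter lies in $\{0,\dots,2|\Sigma|\}$ and the record lies in $\{0,\dots,\bar m\}$. Both are $0$ between rounds.

So $\beta<W$ for a moderate $W$, and a gate can read any function of $\beta$ with at most $W$ jumps. We use Lemma D.1 with $B=2MZW$, which bounds all coordinates.

### D.4 Implementing a Round

We need four operations.

**Permute.** Let $\Gamma$ be a permutation of the values of $\beta$. Three gates replace $\beta$ by $\Gamma(\beta)$.

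1. Read the port, and add $M\beta$ to the bus.
2. Read the bus, and add $MZ(\Gamma(\beta)-\beta)$ to the port.
3. Read the new value $\beta'$ from the port, and subtract $M\Gamma^{-1}(\beta')$ from the bus.

**Test.** Let $y$ be one of the test values at the current mixed coordinates of agent $i$. We add $\mathbb I[y>0]$ to the counter, or subtract it. Put $K=(C_3+2\Lambda)\lambda^{D+1}/\delta_\nu$.

1. Lower the idle coordinates of $i$ by $2B$. Add $K\big(\tau\pm(p^i(a)-p^*(a))\big)$ to the port, by a move of size $3K$. Raise the idle coordinates again.
2. Read the port, and add $M$ to the bus if the small part of the port is positive. This gate has jumps at the multiples of $M/2$ in $[-B,B]$.
3. Read the bus, and add (or subtract) $MZ$ times its integer part to the port.
4. Repeat step 2, subtracting instead of adding. Then repeat step 1, subtracting instead of adding.

By (4), step 1 adds $Ky$ to the port. The round is clear, so $K|y|\ge C_3+2\Lambda$. Also $K|y|\le C\Lambda\lambda^{D+2}$. The new small part therefore has the sign of $y$, and its modulus lies between $2\Lambda$ and $M/4$.

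Hence step 2 writes $\mathbb I[y>0]$ on the bus, and step 3 updates the counter. Step 3 does not change the small part of the port. So step 4 first clears the bus and then restores that small part.

**Shift.** One gate reads the port and adds $v_{\rm record}$ to the mixed coordinates of $i$.

**Store.** With the counter at $0$, we move the record into the designated archive. A leading digit can be moved between coordinates of different agents by two gates. The first reads the source and adds the digit to the destination. The second reads the destination and subtracts the digit from the source.

If the archive does not belong to agent $j$, apply this directly. Otherwise, move the record first to the bus and then to the archive. This also covers the case where the archive lies in the port itself. Each of these gates reads a leading digit, so it has at most $W$ jumps.

**The round.** For $m=1,\dots,\bar m$, do the following.

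1. Translate the mixed coordinates of $i$ by $v_m$.
2. Add the outcomes of all $2|\Sigma|$ tests to the counter.
3. Apply the permutation that exchanges the (record, counter) pairs $(0,2|\Sigma|)$ and $(m,2|\Sigma|)$.
4. Subtract the outcomes of the same tests, and translate back by $v_m$.

Before index $m$ is processed, the record is less than $m$. Step 3 therefore changes it exactly when it is $0$ and $m$ passes. After the loop, the record is the first passing index and the counter is $0$.

Apply Shift and then Store. This reproduces the ideal round and leaves $\beta=0$.

After the last round of the last agent, lower all idle coordinates by $2B$. Each mixed coordinate has integer part $0$ and is within $C_1\varepsilon$ of its value in $x^*$. By (4), every agent is within $C\varepsilon$ of its target. This includes agents with pure targets, for whom $q$ is constant.

### D.5 Horizon and Errors

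**Horizon.** The number of operations is moderate. Apart from translations of size $O(B)$, they have three kinds of components.

- The gate in step 2 of Test, and its repetition, has $J=O(ZW)$ and $V=M$.
- Every other gate has $J\le W$ and $V\le MZW$.
- The move in step 1 of Test, and its repetition, has size $3K\le\varepsilon^{-1}\cdot(\text{moderate})$.

By Lemma D.1, the total size and the number of moves are both at most $(Z+\varepsilon^{-1})\cdot(\text{moderate})$. With (6) and Appx. A.2, this gives the horizon claimed in Thm. 5.1.

**Errors.** We show by induction over the operations that, between operations, the true coordinates are within $\varepsilon^3$ of the values described above.

Suppose this holds before an operation. By (4) and the Lipschitz property, step 1 of Test adds $Ky$ up to an error $O(K\varepsilon^3)=o(1)$. In the error-free description, every coordinate that is read is at distance at least $2\Lambda$ from the jumps. The true distance is thus at least $\Lambda$, and on the same side. So Lemma D.1 applies to each gate in turn, and each gate evaluates the intended value of its step function.

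Each gate adds an error of at most $CJVe^{-\Lambda/L}$, which does not depend on earlier errors. Step 1 of Test and its repetition cancel, except for $K$ times the change of $p^i$ between them. That change comes only from the errors of the two gates that wrote on the bus. Hence an operation adds an error of at most $CKJVe^{-\Lambda/L}$, with $K,J,V$ taken at their largest values, and it does not amplify earlier errors.

For small $\varepsilon$, each of $K$, $J$, $V$ and the number of operations is at most $\varepsilon^{-D-2}$. The accumulated error is therefore at most
$$C\varepsilon^{-4(D+2)}e^{-\Lambda/L}=C\varepsilon^4\le\varepsilon^3 .$$
This closes the induction and proves part 1 of Thm. 5.1. ∎
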